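# Observation Clustering in CVaR-based POMDPs: Short Proofs, a Counterexample and Corrected Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner that simplifies a partially observable Markov decision process (POMDP) needs to know how much its assessment of risk can change. Nutov and Indelman state two such guarantees for the Conditional Value at Risk (CVaR). The first transfers reward bounds to the value function. The second, their main result, asserts that clustering observations in groups of $K$ raises the CVaR of a particle entropy estimator by an amount between $0$ and $\log K$. This second theorem cannot be proved at full strength, because its upper bound is false for every $K\ge2$ and every risk level $0<\alpha<1$. We give short, self-contained proofs of the first theorem and of the lower bound in the second, both in their original generality. The same argument proves the $\log K$ bound for the opposite tail, which is the relevant one when the reward is minus the entropy. We also replace the inequalities that fail with valid ones and examine their sharpness.

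## 1 Intro

An agent that gathers information under partial observability is often rewarded for keeping the entropy of its belief small. Evaluating this reward after every possible observation is expensive, so it is natural to merge observations into clusters and evaluate it once per cluster. For a risk-averse agent, the question is how this affects the tail of the reward distribution.

The effect on the expectation is well understood. Satsangi, Whiteson and Oliehoek [1] used clustered observations to bound conditional entropy from above. Barenboim and Indelman [2] proved that clusters of size $K$ raise the expected entropy by between $0$ and $\log K$, also when entropy is computed with the particle estimator of [3].

Nutov and Indelman [4] studied simplification under CVaR, a coherent risk measure [5,6]. Their Theorem 1 turns bounds on rewards into bounds on the value function. Their Theorem 2 asserts that the increase $\Delta$ in the CVaR of the estimated entropy, caused by clustering, satisfies

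$$0\le\Delta\le\log K. \tag{1}$$

Their argument expands the estimator inside the dual form of CVaR, constructs an auxiliary risk ratio and applies trace inequalities. Pariente and Indelman [7,8] bound CVaR under simplification by a different route, through discrepancies between distributions. We know of no other proof of (1), and of no earlier correction.

In this work we first compare the two entropies inside one cluster, with no risk measure present. Passing to CVaR then takes one line per inequality. The tools are standard. The comparison is the classical fact that mutual information with a $K$-valued variable lies in $[0,\log K]$ [9], which also underlies [2]. Averaging a risk ratio is the usual argument that conditioning reduces risk, a property called dilatation monotonicity [10]. The idea of inserting the optimal simplified risk ratio into the original problem comes from [4]. No result of [2] or [4] is assumed.

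Our contributions are: (a) short proofs of Theorem 1 of [4], of the lower bound in (1), and of the upper bound for the opposite tail; (b) a counterexample showing that (1) fails whichever tail is used; (c) corrected two-sided guarantees, including ones computed from the simplified model alone.

## 2 Preliminaries and notations

### 2.1 POMDP

Consider a POMDP with transition model $T(x'\mid x,a)$, observation model $Z(z\mid x)$, belief-dependent reward $r$ and current belief $b_k$. A policy $\pi$ induces a random belief trajectory $b_{k:k+L}$, with return

$$G=\sum_{t=k}^{k+L-1}r(b_t,\pi_t(b_t))+r(b_{k+L}). \tag{2}$$

All returns are taken to be integrable. Logarithms are natural, and terms of probability zero are omitted from sums.

### 2.2 Conditional Value at Risk

Fix $\alpha\in(0,1]$. The *risk envelope* $\mathcal U$ is the set of random variables $\xi$, called *risk ratios*, with $0\le\xi\le1/\alpha$ and $\mathbb E[\xi]=1$. Define

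$$\mathrm{CVaR}_\alpha(X)=\inf_{\xi\in\mathcal U}\mathbb E[\xi X],\qquad \mathrm{CVaR}^+_\alpha(X)=\sup_{\xi\in\mathcal U}\mathbb E[\xi X]. \tag{3}$$

These are the means of the lowest and the highest $\alpha$-fraction of outcomes. On a finite space both extrema are attained.

The first is the definition used in Theorem 2 of [4] and its proof (see Eq. (33) and Appendix A.3 there). We treat the second as well, because for the reward $-H$ the value is $\mathrm{CVaR}_\alpha(-H)=-\mathrm{CVaR}^+_\alpha(H)$.

## 3 Approach

### 3.1 Risk Envelope under Averaging

We need one property of the envelope.

**Lemma 1.** *If $X$ is a function of a random variable $Y$, both extrema in (3) can be restricted to risk ratios that are functions of $Y$. In particular, they are determined by that function and the law of $Y$.*

*Proof.* If $\xi\in\mathcal U$, then $\bar\xi=\mathbb E[\xi\mid Y]$ lies in $[0,1/\alpha]$, has mean $1$, and satisfies $\mathbb E[\bar\xi X]=\mathbb E[\xi X]$. □

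### 3.2 Bounds on Belief-Dependent Rewards

Suppose that $l\le r\le u$ pointwise, including for the terminal reward. Let $G^l$ and $G^u$ be the return (2) with $l$ and $u$ in place of $r$. The following is Theorem 1 of [4].

**Theorem 1.** *For every initial belief, policy and horizon,*

$$\mathrm{CVaR}_\alpha(G^l)\le \mathrm{CVaR}_\alpha(G)\le \mathrm{CVaR}_\alpha(G^u). \tag{4}$$

The proof is in Appendix A.1. The statement is an instance of the familiar monotonicity of coherent risk measures [5], and needs no Bellman recursion.

### 3.3 Clustering Observations

Fix an action $a$ and a particle belief $\{x_k^i,q_i\}_{i=1}^N$ with positive weights summing to $1$. Let $x^i$ be the propagated particles, and put

$$\tau_i=\sum_jT(x^i\mid x_k^j,a)\,q_j .$$

We take $\tau_i>0$, so that the estimator below is finite.

A finite set of observations is partitioned into $C$ clusters of size $K$. Writing $c$ for the cluster containing $z$, the abstract observation model of [2,4] is

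$$\bar Z(z\mid x)=\frac1K\sum_{z'\in c}Z(z'\mid x). \tag{5}$$

Observations are weighted by their particle likelihoods, as in [2, Eq. (14)] and [4, Appendix A.3]. We therefore work with the joint law

$$P(i,z)=\eta\,q_iZ(z\mid x^i), \tag{6}$$

where $\eta$ normalizes the total mass. This covers both a finite observation space, where $\eta=1$, and a finite sample of observations. From now on $i,z,c$ are random variables under $P$.

The posterior particle weights are $P(i\mid z)$, so the entropy estimator [4, Eq. (34)] is

$$H(z)=\log\sum_i q_iZ(z\mid x^i)-\sum_iP(i\mid z)\log\big[Z(z\mid x^i)\tau_i\big]. \tag{7}$$

Let $\bar H$ be the same estimator under $\bar Z$. Replacing $Z$ by $\bar Z$ turns (6) into $P(i,c)/K$. Hence the abstract posterior weights are $P(i\mid c)$, and the law of $c$ is unchanged.

Set $v_i=q_i/\tau_i$. Substituting Bayes' rule into (7), once for each model, gives

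$$H=\sum_iP(i\mid z)\log\frac{v_i}{P(i\mid z)},\qquad \bar H=\mathbb E[S\mid c],\quad\text{where } S=\log\frac{v_i}{P(i\mid c)}. \tag{8}$$

Since $\bar H$ is a function of $c$, Lemma 1 shows that its CVaR under the abstract model equals its CVaR under $P$. The gap in (1) and its upper-tail counterpart are thus

$$\Delta=\mathrm{CVaR}_\alpha(\bar H)-\mathrm{CVaR}_\alpha(H),\qquad \Delta^+=\mathrm{CVaR}^+_\alpha(\bar H)-\mathrm{CVaR}^+_\alpha(H).$$

**Lemma 2.** *We have*

$$0\le \mathbb E[S\mid z]-H\le\log\frac1{P(z\mid c)}. \tag{9}$$

*Consequently, every risk ratio $\xi$ that is a function of $c$ satisfies*

$$\mathbb E[\xi H]\le\mathbb E[\xi\bar H]\le\mathbb E[\xi H]+\log K. \tag{10}$$

*Proof.* The factors $v_i$ cancel, so the middle term of (9) equals

$$\sum_iP(i\mid z)\log\frac{P(i\mid z)}{P(i\mid c)}.$$

This is nonnegative because $\log t\ge1-1/t$. Each ratio is at most $1/P(z\mid c)$, because $P(i\mid c)\ge P(z\mid c)P(i\mid z)$. This proves (9).

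A cluster has at most $K$ observations of positive probability, so

$$\mathbb E\big[1/P(z\mid c)\,\big|\,c\big]\le K. \tag{11}$$

Conditioning (9) on $c$ and applying Jensen's inequality with (11) gives $0\le\bar H-\mathbb E[H\mid c]\le\log K$. Multiply by $\xi$ and take expectations. □

**Theorem 2.** *For every $K\ge1$ and $\alpha\in(0,1]$,*

$$\Delta\ge0\qquad\text{and}\qquad\Delta^+\le\log K.$$

The proof is in Appendix A.2. The first inequality is the lower bound of (1). The second says that, for the reward minus entropy, clustering lowers the one-step CVaR value by at most $\log K$. At $\alpha=1$ the two gaps coincide, and we recover the two-sided entropy bound of [2].

### 3.4 Failure of the Two-Sided Bound

The two inequalities of Theorem 2 concern different tails, and this cannot be avoided.

Suppose the state is equally likely to lie in either of two disjoint intervals, of lengths $1$ and $16$, and is uniform within each. A sensor reports the interval. The posterior entropy is then $0$ or $\log16$, each with probability $1/2$. Merging the two observations gives the constant entropy $\log2+\frac12\log16=\log8$. With $K=2$ and $\alpha=1/2$,

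$$\Delta=\log8>\log K,\qquad \Delta^+=-\log2<0. \tag{12}$$

The estimator (7) reproduces these values exactly with two particles, and the example extends to all nontrivial parameters.

**Theorem 3.** *For every $K\ge2$, $\alpha\in(0,1)$ and $B>0$, there is an instance with $K$ particles and one cluster in which $\Delta>B$ and $\Delta^+<-B$. Hence (1) holds for all instances if and only if $K=1$ or $\alpha=1$. The same is true with $\Delta^+$ in place of $\Delta$.*

The proof is in Appendix A.3.

The example also locates an invalid step in [4, Appendix A.3]. Let $\xi^*$ be the minimizing risk ratio for $H$. In our notation, the passage from Eq. (61) to Eq. (66) there replaces $\mathbb E\big[\mathbb E[\xi^*\mid c]\,\bar H\big]$ by $\mathbb E[\xi^*S]$ within an upper bound. In the example $\xi^*=(2,0)$, so this replaces $\log8$ by $\log2$.

### 3.5 Corrected Guarantees

Clustering discards information, which costs at most $\log K$. It also averages high and low entropies within a cluster. The expectation is unaffected by this averaging, but CVaR is not. To measure the second effect, let $D$ be the largest value of $|H(z)-H(z')|$ over observations of positive probability in a common cluster.

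**Theorem 4.** *For every $K\ge1$ and $\alpha\in(0,1]$,*

$$0\le\Delta\le\log K+(1-\alpha)D,\qquad -(1-\alpha)D\le\Delta^+\le\log K. \tag{13}$$

*Moreover,*

$$\mathrm{CVaR}_\alpha(S)-\log\frac K\alpha\le \mathrm{CVaR}_\alpha(H)\le \mathrm{CVaR}_\alpha(\bar H), \tag{14}$$

$$\mathrm{CVaR}^+_\alpha(\bar H)-\log K\le \mathrm{CVaR}^+_\alpha(H)\le \mathrm{CVaR}^+_\alpha(S). \tag{15}$$

*For $K\ge2$ and $\alpha<1$, neither $\log K$ nor the coefficient $1-\alpha$ can be decreased anywhere in (13). The constant $\log(K/\alpha)$ in (14) cannot be decreased below $\log((K-1)/\alpha)$.*

The proof is in Appendix A.4.

Using (13) requires a bound on $D$. In contrast, the outer terms of (14) and (15) use only the abstract model. The values of $S$, at most $CN$ in number, are the logarithms already formed when evaluating $\bar H$ by (8). At $\alpha=1$, both intervals reduce to that of [2].

For $K\ge2$ and $\alpha<1$, no valid interval computed from the abstract model alone can have width bounded in terms of $K$ and $\alpha$. Indeed, the sensors $Z$ and $\bar Z$ have the same abstraction, while by Theorem 3 their CVaR values can be arbitrarily far apart.

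## 4 Conclusion

The reward guarantee of [4] follows from monotonicity. The valid half of its clustering guarantee follows from one entropy comparison within a cluster. The other half is false, and no constant depending only on $K$ and $\alpha$ repairs it. For a risk-averse planner whose reward is minus the entropy, (15) gives a two-sided replacement that uses only the clustered model. As in [4], the clustering results concern a single planning step. We have not addressed their extension to longer horizons.

## A Appendix

### A.1 Proof of Theorem 1

For a fixed policy, the law of the belief trajectory does not depend on the reward, and $G^l\le G\le G^u$ on every trajectory. Multiply by $\xi\in\mathcal U$, take expectations, and take the infimum over $\xi$. □

### A.2 Proof of Theorem 2

By Lemma 1, $\mathbb E[\xi\bar H]$ has a minimizer $\xi_-$ and a maximizer $\xi_+$ in $\mathcal U$ that are functions of $c$. By (3) and (10),

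$$\mathrm{CVaR}_\alpha(H)\le\mathbb E[\xi_-H]\le\mathbb E[\xi_-\bar H]=\mathrm{CVaR}_\alpha(\bar H),$$

$$\mathrm{CVaR}^+_\alpha(\bar H)=\mathbb E[\xi_+\bar H]\le\mathbb E[\xi_+H]+\log K\le \mathrm{CVaR}^+_\alpha(H)+\log K.\qquad\square$$

### A.3 Proof of Theorem 3

Let the state space be a union of disjoint intervals $I_1,\dots,I_K$, of lengths $\ell_1,\dots,\ell_K$. The transition redraws the state uniformly within its current interval. The sensor is $Z(z^m\mid x)=\mathbf 1\{x\in I_m\}$, and all $K$ observations form one cluster. Place one particle, of weight $q_m$, in each $I_m$.

Each propagated particle stays in its interval, so $\tau_m=q_m/\ell_m$, $v_m=\ell_m$ and $P(z^m)=q_m$. Writing $h(q)=-\sum_m q_m\log q_m$, we obtain from (8)

$$H(z^m)=\log\ell_m,\qquad S=\log(\ell_i/q_i),\qquad\bar H=h(q)+\mathbb E[H]. \tag{16}$$

Here $H$ and $\bar H$ are also the exact posterior differential entropies, and $q_m$ is the exact observation probability. Sampling error therefore plays no role.

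Choose $q_m=1/K$, $\ell_1=1$, and $\ell_m=e^t$ for $m\ge2$, where $t>0$. Put $p=1/K$. Then $H=0$ with probability $p$, $H=t$ otherwise, and $\bar H=\log K+(1-p)t$.

The largest mass that a risk ratio can give to an event of probability $s$ is $\min\{1,s/\alpha\}$. Hence

$$\Delta=\log K+t\Big(\min\Big\{1,\frac p\alpha\Big\}-p\Big),$$

$$\Delta^+=\log K-t\Big(\min\Big\{1,\frac{1-p}\alpha\Big\}-(1-p)\Big).$$

Both expressions in parentheses are positive, since $0<p<1$ and $\alpha<1$. Taking $t$ large proves the first assertion. The choice $K=2$, $\alpha=1/2$, $t=\log16$ gives (12).

Finally, if $K=1$ then $\bar H=H$ and both gaps vanish. If $\alpha=1$ then $\Delta=\Delta^+$, and Theorem 2 gives (1). □

### A.4 Proof of Theorem 4

We prove the inequalities not already given by Theorem 2.

**Bounds in terms of $D$**

Let $\xi\in\mathcal U$ and $\bar\xi=\mathbb E[\xi\mid c]$. This averaged ratio is the one used in [4, Eq. (58)]. Let $X$ be $H$ or $-H$, and let $Y\in[0,D]$ be $X$ minus its minimum on the cluster $c$.

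Since $\alpha\bar\xi\le1$, we have $\bar\xi-\xi\le\bar\xi(1-\alpha\xi)$, and the right side is nonnegative. Also, $\bar\xi-\xi$ has mean zero on each cluster, and $\mathbb E[\bar\xi\xi]=\mathbb E[\bar\xi^2]\ge1$. Therefore

$$\mathbb E[(\bar\xi-\xi)X]=\mathbb E[(\bar\xi-\xi)Y]\le D\,\mathbb E[\bar\xi(1-\alpha\xi)]\le(1-\alpha)D. \tag{17}$$

If $\xi$ minimizes $\mathbb E[\xi H]$, then (10) and (17) with $X=H$ give

$$\mathrm{CVaR}_\alpha(\bar H)\le\mathbb E[\bar\xi\bar H]\le\mathbb E[\bar\xi H]+\log K\le \mathrm{CVaR}_\alpha(H)+(1-\alpha)D+\log K.$$

If $\xi$ maximizes it, then (10) and (17) with $X=-H$ give

$$\mathrm{CVaR}^+_\alpha(\bar H)\ge\mathbb E[\bar\xi\bar H]\ge\mathbb E[\bar\xi H]\ge \mathrm{CVaR}^+_\alpha(H)-(1-\alpha)D.$$

This proves (13).

**Bounds in terms of $S$**

Let $\xi\in\mathcal U$ be a function of $z$. We bound $\mathbb E[\xi S]-\mathbb E[\xi H]$, the expression that appears in [4, Eq. (66)]. Apply (9), then Jensen's inequality under the probability measure $\xi P$, and then $\xi\le1/\alpha$ with (11):

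$$0\le\mathbb E[\xi S]-\mathbb E[\xi H]\le\mathbb E\Big[\xi\log\frac1{P(z\mid c)}\Big]\le\log\mathbb E\Big[\frac{\xi}{P(z\mid c)}\Big]\le\log\frac K\alpha.$$

By Lemma 1, the minimizer and maximizer of $\mathbb E[\xi H]$ can be taken to be functions of $z$. The minimizer gives

$$\mathrm{CVaR}_\alpha(S)\le\mathbb E[\xi S]\le \mathrm{CVaR}_\alpha(H)+\log(K/\alpha).$$

The maximizer gives

$$\mathrm{CVaR}^+_\alpha(H)\le\mathbb E[\xi S]\le \mathrm{CVaR}^+_\alpha(S).$$

This proves (14) and (15).

**Sharpness**

We use the instances (16), with $K\ge2$ and $\alpha<1$.

- Equal weights and equal lengths give $D=0$ and $\Delta=\Delta^+=\log K$. Thus $\log K$ cannot be decreased in (13).
- Let $\ell_1=1$ and $\ell_m=e^D$ for $m\ge2$. If $q_1=\alpha$, then $\Delta=h(q)+(1-\alpha)D$. If $q_1=1-\alpha$, then $\Delta^+=h(q)-(1-\alpha)D$. Letting $D\to\infty$ shows that neither coefficient can be decreased.
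- Let $q_m=\alpha/(K-1)$ for $m<K$, let $q_K=1-\alpha$, and let $\ell_m=q_m$ for all $m$. Then $S=0$. The risk ratio equal to $1/\alpha$ on the first $K-1$ observations, and to $0$ on the last, gives $\mathrm{CVaR}_\alpha(H)\le-\log((K-1)/\alpha)$. The constant in (14) must therefore be at least $\log((K-1)/\alpha)$. □
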